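# On the universality of marginal regression incoherence for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal screening ranks covariates by a score of their dependence with the response. For Pearson correlation in linear models, Kazemitabar, Amini and Talwalkar characterized uniform support recovery by a condition on the covariance matrix, *MR incoherence*, and proposed extending it to nonlinear scores and additive models. We show that for Gaussian designs this condition is already the exact answer, and that additivity is not needed. Let the response be a noisy monotone transformation of $f(X)$, where the on-support partial derivatives of $f$ stay away from zero and, at each point, have magnitudes within a factor $R$ of one another. For $2\le R<\infty$, MR incoherence is necessary and sufficient for uniform population-level recovery by decision stumps, Spearman's and Kendall's correlations, distance correlation, Chatterjee's coefficient, nonparametric marginal regression and, for binary responses, information gain. The proof rests on a Gaussian comparison inequality in the convex order. The same condition suffices for population-level nonparametric forward selection. In regression with Gaussian noise and in binary classification, it gives exact recovery of $s$ out of $p$ variables by CART stumps from $O(s\log p)$ samples, when the slack, the spread and the signal-to-noise ratio are of constant order. In contrast, mutual information and maximal correlation can fail under MR incoherence when the response is continuous.

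**Keywords:** Support recovery; marginal screening; incoherence condition; decision stumps; convex order; Gaussian interpolation

## 1 Introduction

A *filter* selects variables by scoring each covariate against the response and keeping the highest scores. The simplest filter is marginal regression (MR), which uses Pearson correlation. Many alternatives have been designed for nonlinear problems, based on decision stumps, ranks, smoothers, distances or information. When the covariates are correlated, an irrelevant variable inherits dependence with the response from the relevant ones. The basic question for any filter is how much correlation it can tolerate.

Kazemitabar, Amini and Talwalkar (2019), henceforth KAT, answered this question for MR in linear models. If the nonzero coefficients have magnitudes within a factor $R\ge2$ of one another, uniform recovery is equivalent to an explicit system of inequalities on the covariance matrix $\Sigma$, which they named MR incoherence. They closed by sketching, without proof, a sufficient condition for seminorm filters such as decision stumps on a restricted class of additive models. They expected the spread of the derivatives to take the place of $R$, and left open whether their function class is nontrivial.

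We solve this problem for Gaussian designs, with a condition that is also necessary and with interactions of all orders allowed. The main step is a linearization principle:

> If, with a uniform margin, Pearson correlation prefers $X_j$ to $X_k$ in every tangent linear model $\beta=\nabla f(x)$, then every regular filter prefers $X_j$ to $X_k$ in the nonlinear model.

Regularity is a monotonicity property, which we verify for the standard filters listed in Proposition 1. For Pearson correlation the principle is easy, since $\operatorname{cov}(X,f(X))=\Sigma\,\mathbb E\nabla f(X)$ involves a single average of the gradient. For a nonlinear filter, each covariate sees different averages of the gradient, and the regression of $Y$ on an irrelevant covariate need not even be monotone.

For Gaussian designs and models with finite gradient spread $R$, defined in Section 2.1, we obtain the following.

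- All regular filters recover the support uniformly, at the population level, for exactly the same covariance matrices. For $R\ge2$ these are the MR incoherent matrices (Theorem 1). Nonlinearity costs nothing in tolerable correlation, and no regular filter tolerates more than MR.
- Under MR incoherence with constant slack, spread and signal-to-noise ratio, stumps with optimized split points need $O(s\log p)$ samples, in regression with Gaussian noise and in binary classification with an unknown monotone link (Theorem 3).
- The ranking guaranteed by MR incoherence survives conditioning on relevant variables. Hence population-level nonparametric forward selection picks the whole support before any other variable (Theorem 4).
- With a continuous response, mutual information and maximal correlation can fail at correlations of order $s^{-1/2}$, far inside the MR incoherent region (Proposition 2).

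**Related work.** Screening by correlation was popularized by Fan and Lv (2008) and compared with the Lasso by Genovese et al. (2012). Exact conditions for uniform recovery in linear models are due to Wang, Leng and Dunson (2015), who also require correct signs, and to KAT. Nonlinear filters were developed by Fan, Feng and Song (2011), Li, Peng, Zhang and Zhu (2012), Li, Zhong and Zhu (2012) and Mai and Zou (2013, 2015), among others. Outside special models, their guarantees assume that the population scores of the relevant variables are large or well separated from the rest. We derive such a separation from $\Sigma$.

The closest results concern a linear $f$. Each pair $(X_i,f(X))$ is then Gaussian, and a score can depend on $i$ only through one correlation. This underlies Lemma 3 of Mai and Zou (2015) and the equivalence of stumps and MR in Klusowski and Tian (2021). It is also the easy direction of Theorem 1. For stumps in monotone additive models, Kazemitabar et al. (2017) gave sufficient conditions, and Banihashem, Hajiaghayi and Springer (2023) obtained the rate $s\log p$ for independent covariates.

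Our dominance relation is a strict, monotone variant of the conditional convex order of Ansari and Fuchs (2025); see also Strothmann, Dette and Siburg (2024). Ansari and Fuchs show that many dependence measures, including Chatterjee's (2021), respect their order, and they characterize it when response and covariates are jointly normal. Our contribution is a gradient criterion that orders two coordinates within one nonlinear model. Its proof uses Gaussian interpolation in the tradition of Slepian (1962), and is related in spirit to the convex comparison of diffusions by Hajek (1985).

**Notation.** The support is $S\subset[p]$, with $1\le s=|S|<p$. We write $\Sigma_{*j}$ for the $j$th column of $\Sigma$ and $|\beta_S|_{\min}=\min_{j\in S}|\beta_j|$. The standard normal law, density and distribution function are $\gamma$, $\phi$ and $\Phi$. The convex order $W\le_{\rm cx}W'$ means that $\mathbb EW=\mathbb EW'$ and $\mathbb E(W-c)_+\le\mathbb E(W'-c)_+$ for all $c$. The letter $C$ denotes universal constants unless other dependence is displayed.

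## 2 Selection by marginal filters

We first compare population scores, and then quantify the comparison to obtain finite-sample guarantees for stumps. All proofs are in Appendix A.

### 2.1 Marginal filters at the population level

Consider the model

$$
Y=g(f(X),\varepsilon),\qquad X\sim N(0,\Sigma),\qquad \Sigma\succ0,\quad \Sigma_{ii}=1, \tag{1}
$$

where $\varepsilon$ is independent of $X$. The *link* $g$ is any measurable real function, nondecreasing in its first argument, such that the law of $g(t,\varepsilon)$ is not the same for all $t$. This covers regression with additive noise, logistic and probit classification, Poisson regression and transformation models.

Call a set $\Gamma$ of vectors supported on $S$ *admissible* if it is bounded away from the origin and its set of directions $\{\beta/\|\beta\|_2:\beta\in\Gamma\}$ is closed. The main example, for $\rho>0$ and $1\le R<\infty$, is

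$$
\Gamma_{S,\rho,R}=\{\beta:\ \beta_{S^c}=0,\ \ |\beta_S|_{\min}\ge\rho,\ \ \|\beta_S\|_\infty\le R\,|\beta_S|_{\min}\}.
$$

For a fixed link, the associated nonparametric class is

$$
\mathcal F(\Gamma)=\{f\in C^1(\mathbb R^p):\ \nabla f(x)\in\Gamma\text{ for all }x,\ \ \mathbb EY^2<\infty\}.
$$

We assume that $\mathbb EY^2<\infty$ for the linear functions $f(x)=\beta^Tx$ with $\beta\in\Gamma$, so that these belong to the class.

In the linear model, MR recovers $S$ uniformly over $\Gamma$ precisely when

$$
\max_{k\in S^c}|(\Sigma\beta)_k|<\min_{j\in S}|(\Sigma\beta)_j|\qquad\text{for all }\beta\in\Gamma. \tag{2}
$$

The following is the condition of KAT, rearranged using $\Sigma_{jj}=1$.

**Definition 1 (MR incoherence).** For $\delta\ge0$, write $\Sigma\in\operatorname{MRI}_S(\delta;R)$ if, for both choices of the common sign,

$$
R\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}\pm\Sigma_{ik}|+\delta<1\pm\Sigma_{jk}\qquad\text{for all }j\in S,\ k\in S^c .
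$$

We compare covariates through a relation that does not refer to a particular score.

**Definition 2 (Dominance).** Let $U,V$ be standard normal variables, defined jointly with $Y$. We write $U\succ V$ if $Y$ is not independent of $U$ and, after possibly replacing $U$ by $-U$, the following hold for every nondecreasing $h$ with $\mathbb E|h(Y)|<\infty$.

(i) The function $m_h(x)=\mathbb E[h(Y)\mid U=x]$ is nondecreasing.

(ii) For every $t\in\mathbb R$ and every Borel set $B$ with $\mathbb P(V\in B)=\mathbb P(U>t)$,
$$
\mathbb E\big[h(Y)1\{V\in B\}\big]\le\mathbb E\big[h(Y)1\{U>t\}\big],
$$
with strict inequality unless $m_h$ is constant.

Thus thresholding $U$ selects larger responses than any rule based on $V$ that selects the same fraction of the population. For a binary response, the ROC curve of $U$ lies strictly above that of every function of $V$, except at the endpoints.

A *filter* is a functional $T(U,Y)$ of the joint law of $(U,Y)$ with $T(-U,Y)=T(U,Y)$. It is *regular* if $U\succ V$ implies $T(U,Y)>T(V,Y)$. It *recovers $S$* if $T(X_j,Y)>T(X_k,Y)$ for all $j\in S$ and $k\in S^c$. Filters defined only for binary responses are used with $\{0,1\}$-valued links.

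**Theorem 1 (Universality).** *Under model (1), fix a link, an admissible set $\Gamma$ and a regular filter $T$. The following are equivalent.*

*(a) The linear condition (2) holds.*

*(b) For every $f\in\mathcal F(\Gamma)$, we have $X_j\succ X_k$ for all $j\in S$ and $k\in S^c$.*

*(c) $T$ recovers $S$ for every $f\in\mathcal F(\Gamma)$.*

*(d) $T$ recovers $S$ for every linear $f\in\mathcal F(\Gamma)$.*

*When $\Gamma=\Gamma_{S,\rho,R}$, the condition $\Sigma\in\operatorname{MRI}_S(0;R)$ is sufficient for (a)–(d) if $1\le R<\infty$, and necessary if $2\le R<\infty$.*

To describe stumps, put

$$
a(t)=\sqrt{\Phi(t)\Phi(-t)},\qquad e_t(x)=\frac{1\{x>t\}-\Phi(-t)}{a(t)},\qquad D_i(t)=|\operatorname{cov}(e_t(X_i),Y)| .
$$

Then $D_i(t)^2$ is the variance reduction from splitting $X_i$ at $t$. For binary $Y$ it is proportional to the Gini gain. The *median stump* scores $X_i$ by $D_i(0)$, and the *CART stump* by $D_i^*=\sup_tD_i(t)$.

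**Proposition 1.** *For responses with $\mathbb EY^2<\infty$, the following filters are regular.*

*(a) The absolute Pearson, Spearman and Kendall correlations.*

*(b) The median stump and the CART stump.*

*(c) The nonparametric marginal regression score $\operatorname{var}(\mathbb E[Y\mid U])$, Chatterjee's coefficient, and distance correlation.*

*(d) For binary $Y$: the Kolmogorov–Smirnov distance between the two class-conditional laws of $U$, the mutual information $I(U;Y)$, and the information gain $\sup_tI(1\{U>t\};Y)$.*

All of these except Pearson and distance correlation are unchanged by strictly increasing transformations of the covariates. For them, Theorem 1 covers Gaussian copula designs with arbitrary continuous marginals, with gradients measured on the latent Gaussian scale.

**Example 1.** Let $s\ge2$ and $\Sigma_{SS}=I$, and let each irrelevant covariate have correlation $r$ with one relevant covariate and zero with the others. MR incoherence reads $|r|<1/R$. For $R\ge2$, this is the exact threshold for every filter in Proposition 1, regardless of $s$, $p$ and the link. The class $\mathcal F(\Gamma_{S,1,R})$ contains, for bounded or additive-noise links of finite variance, all additive functions with derivatives in $[1,R]$. It also contains functions with interactions of every order, such as $\sum_{j\in S}x_j+(R-1)\log\sum_{j\in S}e^{x_j}$.

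Theorem 1 follows from a statement about a single pair of coordinates, which requires no sparsity.

**Theorem 2 (Linearization).** *Under model (1), let $f\in C^1(\mathbb R^p)$. Suppose that for some $\theta\in(0,1)$ and $c>0$,*

$$
|(\Sigma\nabla f(x))_k|\le\theta\,|(\Sigma\nabla f(x))_j|\quad\text{and}\quad|(\Sigma\nabla f(x))_j|\ge c\qquad\text{for all }x .
$$

*Then $X_j\succ X_k$ for every link.*

Its core is the following inequality.

**Lemma 1 (Gaussian comparison).** *Let $X\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $U,V$ be standard normal and jointly Gaussian with $X$. Put $u=\operatorname{cov}(X,U)$ and $v=\operatorname{cov}(X,V)$. Suppose that $F(X)$ is integrable and that, for some $\eta\ge0$ and both signs,*

$$
F\big(x+t(u\pm v)\big)\ge F(x)+\eta t\qquad\text{for all }x\in\mathbb R^p,\ t\ge0 .
$$

*If $\eta>0$, assume also that $F$ is Lipschitz. Then*

$$
\mathbb E[F(X)\mid V]\ \le_{\rm cx}\ \mathbb E[F(X)\mid U]-\eta U .
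$$

For $U=X_j$ and $V=X_k$, the two directions are $\Sigma_{*j}\pm\Sigma_{*k}$. These are the vectors that appear in Definition 1, which is why the passage to nonlinear models loses no constant.

### 2.2 Marginal filters under sampling

Take $n$ independent observations from (1) and order them by the $i$th covariate. Let $\bar Y_L$ be the mean of the first $l$ responses and $\bar Y_R$ the mean of the others. The empirical variance reduction of this split is the square of

$$
\widehat D_{i,l}=\frac{\sqrt{l(n-l)}}{n}\,|\bar Y_L-\bar Y_R| .
$$

The sample median stump uses $l=n/2$, with $n$ even. The sample CART stump maximizes over all $1\le l<n$, with no minimum leaf size. Each method returns the $s$ covariates with the largest scores.

**Theorem 3 (Sample consistency of stumps).** *Under model (1), let $\Sigma\in\operatorname{MRI}_S(\delta;R)$ with $\delta>0$, and let $f\in\mathcal F(\Gamma_{S,\rho,R})$. In each case below, the method returns $S$ with probability at least $1-1/p$.*

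*(a) Let $Y=f(X)+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2)$, and suppose $\nabla f^T\Sigma\nabla f\le\xi^2$ everywhere. It suffices that*

$$
n\ \ge\ C\,\frac{\xi^2+\sigma^2}{\delta^{b}\rho^2}\,\log(np),
$$

*where $b=2$ for the median stump and $b=4$ for the CART stump.*

*(b) Let the link be arbitrary with values in $[0,1]$, and put $\kappa=\mathbb E\big|\mathbb E[Y\mid X]-\mathbb EY\big|$. For the CART stump it suffices that*

$$
n\ \ge\ C\,\frac{R^2s}{\delta^4\kappa^2}\,\log(np).
$$

If $\rho\le|\partial_jf|\le R\rho$ on the support, one can take $\xi^2=2sR^2\rho^2$. With $R$ and $\delta$ constant and $\sigma^2=O(s\rho^2)$, part (a) then requires only $O(s\log p)$ samples. When $\sigma^2\asymp s\rho^2$ and $p\ge2s$, this order is optimal: even for linear models with $\Sigma=I$, every method needs order $(\sigma^2/\rho^2)\log(p-s)$ samples (Wainwright, 2009). Part (b) does not involve $\rho$. It asks only for an overall signal $\kappa$, because bounded spread forces every relevant variable to carry a share of it.

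## 3 Taxonomy of nonlinear selection methods

We now determine how far the same condition reaches: to wrappers, to filters that are not regular, and to non-Gaussian designs.

A forward wrapper scores each covariate conditionally on those already chosen. For $A\subset S$ and $i\notin A$, the linear version of this score is

$$
r_i^A(\beta)=\frac{\operatorname{cov}(X_i,\beta^TX\mid X_A)}{\sqrt{\operatorname{var}(X_i\mid X_A)}} .
$$

Conditioning can shrink the denominator of an irrelevant covariate more than that of a relevant one. MR incoherence nevertheless preserves the ranking.

**Lemma 2 (Heredity).** *Let $X$ be as in (1), with $\Sigma\in\operatorname{MRI}_S(0;R)$. Then $|r_j^A(\beta)|>|r_k^A(\beta)|$ for all $A\subsetneq S$, $j\in S\setminus A$, $k\in S^c$ and $\beta\in\Gamma_{S,\rho,R}$.*

**Theorem 4 (Forward selection).** *Under model (1), let $\Sigma\in\operatorname{MRI}_S(0;R)$ and $f\in\mathcal F(\Gamma_{S,\rho,R})$. Let $Q(A)$ be one of*

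$$
\operatorname{var}\big(\mathbb E[Y\mid X_A]\big),\qquad \int\operatorname{var}\big(\mathbb P(Y\ge y\mid X_A)\big)\,d\mathbb P_Y(y),\qquad I(X_A;Y)\ \ (\text{for binary }Y).
$$

*Then $Q(A\cup\{j\})>Q(A\cup\{k\})$ for all $A\subsetneq S$, $j\in S\setminus A$ and $k\in S^c$. In particular, the first $s$ steps of greedy maximization of $Q$ select exactly $S$.*

The second criterion is the population objective of the FOCI algorithm of Azadkia and Chatterjee (2021). By their Theorem 2.2, the score that FOCI assigns to $X_i$ given $X_A$ converges almost surely to $Q(A\cup\{i\})-Q(A)$ times a positive factor independent of $i$, provided $Y$ is not a function of $X_A$. Theorem 4 ensures this proviso for $A\subsetneq S$. So for a fixed model, almost surely for all large $n$, the first $s$ choices of FOCI are the elements of $S$. We make no claim about where it stops.

Two familiar filters fall outside Theorem 1.

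**Proposition 2.** *Fix $R>1$, $\sigma\ge0$ and $0<r<1/R$. Let $S=[s]$, $p=s+1$ and $\Sigma_{SS}=I$. Let $\Sigma_{1p}=r$ and $\Sigma_{jp}=0$ for $2\le j\le s$, so that $\Sigma\in\operatorname{MRI}_S(0;R)$. Let $X\sim N(0,\Sigma)$ and $Y=f(X)+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ and*

$$
f(x)=x_1+L+(1-1/R)\sin L,\qquad L=x_2+\dots+x_s .
$$

*Then $f\in\mathcal F(\Gamma_{S,1/R,R})$. If $s\ge C(R,\sigma)/r^2$, both mutual information and maximal correlation rank the irrelevant covariate $X_p$ above each of $X_2,\dots,X_s$.*

These two scores detect oscillating functions of $Y$, whereas dominance controls monotone functions of $Y$. For a binary response every function is monotone, and the distinction disappears.

For stumps, the design can be more general than Gaussian.

**Proposition 3.** *In model (1), replace the law of $X$ by an everywhere positive density of the form $w(x^T\Sigma^{-1}x)$, for example a multivariate $t$ density. Theorem 1, with statement (b) omitted, remains true for the median and CART stumps, scored by variance reduction.*

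The table summarizes the population results over $\mathcal F(\Gamma_{S,\rho,R})$ for $2\le R<\infty$.

| Method | Design | MR incoherence is |
|---|---|---|
| Every regular filter | Gaussian | necessary and sufficient |
| Median and CART stumps | Elliptical, positive density | necessary and sufficient |
| Forward selection as in Theorem 4 | Gaussian | sufficient |
| Mutual information and maximal correlation, continuous response | Gaussian | not sufficient |

## 4 Discussion and extensions

For Gaussian designs, linear models are the least favorable members of $\mathcal F(\Gamma)$ for every regular filter. Because Theorem 1 holds for any admissible $\Gamma$, a characterization of the linear condition (2) for another class, such as coefficients with known signs, immediately gives the corresponding nonparametric characterization.

Some assumption on the design beyond its covariance is unavoidable. Let $X_S\sim N(0,I)$, and let the only irrelevant covariate be $X_k=(2s)^{-1/2}\sum_{j\in S}(X_j^2-1)$, so that $\Sigma=I$. For $Y=\sum_{j\in S}(X_j+\eta\cos X_j)$ with a small $\eta>0$, we have $\operatorname{cov}(X_j,Y)=1$ but $|\operatorname{cov}(X_k,Y)|=\eta\sqrt{s/(2e)}$. Even MR then fails for large $s$.

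Our gradient condition is pointwise, so it forces $f$ to be monotone in each relevant variable and excludes flat regions. It would be interesting to find exact conditions when only the average effects have bounded spread. Other open questions are whether the factor $\delta^{-4}$ for CART stumps is necessary, and which filters besides stumps remain universal for elliptical designs.

## A Proofs

### A.1 Proof of Theorem 1

Assume (a). The directions of $\Gamma$ form a compact set and $\Gamma$ is bounded away from zero. Hence there are $\theta\in(0,1)$ and $c>0$ with

$$
|(\Sigma\beta)_k|\le\theta|(\Sigma\beta)_j|,\qquad|(\Sigma\beta)_j|\ge c\qquad(\beta\in\Gamma,\ j\in S,\ k\in S^c). \tag{3}
$$

Theorem 2 gives (b). Regularity gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

If (a) fails, choose $\beta\in\Gamma$, $j\in S$ and $k\in S^c$ with $|(\Sigma\beta)_j|\le|(\Sigma\beta)_k|$, and take $f(x)=\beta^Tx$. In case of equality, $(X_j,Y)$ has the law of $(X_k,Y)$ or of $(-X_k,Y)$, so the scores tie. Otherwise Theorem 2 gives $X_k\succ X_j$. In both cases (d) fails.

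The last assertion of the theorem is the zero-slack form of Theorem 1 of KAT. We include a short version of their argument. If $\Sigma\in\operatorname{MRI}_S(\delta;R)$ and $\beta\in\Gamma_{S,\rho,R}$, then

$$
\operatorname{sign}(\beta_j)\big[(\Sigma\beta)_j\pm(\Sigma\beta)_k\big]\ \ge\ |\beta_j|\Big(1\pm\Sigma_{jk}-R\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}\pm\Sigma_{ik}|\Big)\ >\ \delta|\beta_j| . \tag{4}
$$

With $\delta=0$ this gives (2).

Conversely, let $R\ge2$. Consider the $2s$ disjoint open cones $\{z\in\mathbb R^S:\pm z_i>R\sum_{l\ne i}|z_l|\}$. If $z\neq0$ lies in none of them, we can split $S$ into two parts whose sums of $|z_i|$ are within a factor $R$ of each other. Indeed, isolate the largest coordinate if it carries at least a third of $\|z\|_1$, and otherwise accumulate coordinates until a third is reached. Such a split yields some $\beta\in\Gamma_{S,\rho,R}$ orthogonal to $z$.

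Under (2), no point of the segment $\Sigma_{Sj}+\lambda\Sigma_{Sk}$, $|\lambda|\le1$, is orthogonal to any such $\beta$. By connectedness the segment lies in a single cone. At $\lambda=0$ its $j$th coordinate equals $1$ and is largest in modulus, which identifies the cone. Taking $\lambda=\pm1$ gives $\Sigma\in\operatorname{MRI}_S(0;R)$. $\square$

### A.2 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** First let $F$ be smooth with bounded first and second derivatives. The hypothesis becomes

$$
\langle u\pm v,\nabla F\rangle\ge\eta . \tag{5}
$$

Take independent $W_1,W_2\sim N(0,1)$, $Z_1\sim N(0,\Sigma-uu^T)$ and $Z_2\sim N(0,\Sigma-vv^T)$. The two matrices are the conditional covariances of $X$ given $U$ and given $V$. For $t\in[0,1]$, with $W=(W_1,W_2)$, define

$$
X^t=\sqrt t\,(uW_1+Z_1)+\sqrt{1-t}\,(vW_2+Z_2),\qquad M_t=\mathbb E[F(X^t)\mid W]-\eta\sqrt t\,W_1 .
$$

Then $M_0$ has the law of $\mathbb E[F(X)\mid V]$, and $M_1$ has the law of $\mathbb E[F(X)\mid U]-\eta U$. Their means agree. Put

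$$
A_t=\mathbb E[\langle u,\nabla F(X^t)\rangle\mid W]-\eta,\qquad B_t=\mathbb E[\langle v,\nabla F(X^t)\rangle\mid W],\qquad H_t=\mathbb E[\nabla^2F(X^t)\mid W].
$$

By (5), $A_t\ge|B_t|$. For $0<t<1$, differentiate in $t$ and integrate by parts in $Z_1$ and $Z_2$. The two terms $\frac12\operatorname{tr}(\Sigma H_t)$ cancel, leaving

$$
\frac{dM_t}{dt}=\frac{W_1A_t}{2\sqrt t}-\frac{W_2B_t}{2\sqrt{1-t}}-\frac12u^TH_tu+\frac12v^TH_tv .
$$

We also have

$$
\partial_{W_1}M_t=\sqrt t\,A_t,\quad \partial_{W_1}A_t=\sqrt t\,u^TH_tu,\quad \partial_{W_2}M_t=\sqrt{1-t}\,B_t,\quad \partial_{W_2}B_t=\sqrt{1-t}\,v^TH_tv .
$$

Let $\Lambda$ be smooth and convex with bounded first and second derivatives. Multiply $dM_t/dt$ by $\Lambda'(M_t)$, take expectations and integrate by parts in $W_1$ and $W_2$. The remaining Hessian terms cancel, and

$$
\frac{d}{dt}\,\mathbb E\Lambda(M_t)=\frac12\,\mathbb E\big[\Lambda''(M_t)\,(A_t^2-B_t^2)\big]\ \ge\ 0 .
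$$

Hence $\mathbb E\Lambda(M_0)\le\mathbb E\Lambda(M_1)$. Such functions $\Lambda$ approximate $(\,\cdot-c)_+$ uniformly, which proves the smooth case.

The conclusion is preserved under $L^1$ limits of $F(X)$. Convolution with the $N(0,\tau I)$ density preserves the hypothesis. For bounded or Lipschitz $F$, it produces a function covered by the smooth case, which converges to $F$ in $L^1(N(0,\Sigma))$ as $\tau\to0$. When $\eta=0$, truncation also preserves the hypothesis and reduces an integrable $F$ to a bounded one. $\square$

We will use a standard consequence of the convex order. Suppose $\mathbb E[F(X)\mid V]\le_{\rm cx}w(U')$, where $w$ is nondecreasing and $U'$ is standard normal. If $\mathbb P(V\in B)=\Phi(-t)$, then

$$
\mathbb E[F(X)1\{V\in B\}]\le w(t)\Phi(-t)+\mathbb E\big(\mathbb E[F(X)\mid V]-w(t)\big)_+\le\mathbb E[w(U')1\{U'>t\}] . \tag{6}
$$

**Proof of Theorem 2.** The continuous function $(\Sigma\nabla f)_j$ never vanishes, so it has a constant sign. Let $U=\pm X_j$ and $u=\pm\Sigma_{*j}$ with this sign, and let $V=X_k$ and $v=\Sigma_{*k}$. Then

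$$
\langle u,\nabla f\rangle\ge c,\qquad\langle\theta u\pm v,\nabla f\rangle\ge0 .
$$

In particular, $f$ increases from $-\infty$ to $\infty$ along every line in direction $u$.

Fix a nondecreasing $h$ with $h(Y)$ integrable, and let $G_h(t)=\mathbb E\,h(g(t,\varepsilon))$. This function is nondecreasing. It is finite everywhere, because $f(X)$ is unbounded in both directions and $h(Y)$ is integrable. The function $F=G_h\circ f$ satisfies $F(X)=\mathbb E[h(Y)\mid X]$, and it is nondecreasing along $u$ and along $\theta u\pm v$.

Write $X=uU+Z$ with $Z$ independent of $U$. Then $m_h(x)=\mathbb EF(ux+Z)$ is nondecreasing, which is (i). For bounded $h$ we have $m_h(\pm\infty)=G_h(\pm\infty)$, and so

$$
m_h\text{ is nonconstant}\iff G_h\text{ is nonconstant}. \tag{7}
$$

By the assumption on the link, this happens for some $h=1\{\cdot\ge y\}$. Thus $Y$ is not independent of $U$.

Let $U_\theta=\theta U+\sqrt{1-\theta^2}\,W$, where $W$ is a standard normal variable independent of $(X,\varepsilon)$. Then $\operatorname{cov}(X,U_\theta)=\theta u$, and $\mathbb E[F(X)\mid U_\theta]$ is nondecreasing in $U_\theta$. Lemma 1 with $\eta=0$, followed by (6), gives

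$$
\mathbb E[h(Y)1\{V\in B\}]\le\mathbb E[h(Y)1\{U_\theta>t\}]\qquad\text{whenever }\mathbb P(V\in B)=\Phi(-t). \tag{8}
$$

The events $\{U>t\}$ and $\{U_\theta>t\}$ have equal probability and $m_h$ is nondecreasing. Therefore

$$
\mathbb E\big[h(Y)\big(1\{U>t\}-1\{U_\theta>t\}\big)\big]=\mathbb E\Big[\,|m_h(U)-m_h(t)|\cdot\big|1\{U>t\}-1\{U_\theta>t\}\big|\,\Big].
$$

Given $U$, the two indicators differ with positive probability. So the right side is positive unless $m_h$ is constant. Together with (8), this proves (ii). $\square$

### A.3 Proof of Proposition 1

Let $U\succ V$, with $U$ oriented as in Definition 2. Throughout, $h$ is nondecreasing and $h(Y)\in L^2$. For $\psi\in L^2(\gamma)$, let $\psi^\uparrow$ be the nondecreasing function with the same law under $\gamma$. Integrating (ii) over the level sets $B=\{\psi>c\}$ gives

$$
\operatorname{cov}(\psi(V),h(Y))\le\operatorname{cov}(\psi^\uparrow(U),h(Y)), \tag{9}
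$$

with strict inequality if $\psi$ and $m_h$ are both nonconstant. We also have

$$
\operatorname{cov}(U,h(Y))>0\quad\text{if $h$ is one-to-one on a Borel set carrying }Y. \tag{10}
$$

Indeed, this covariance equals $\int\operatorname{cov}(U,1\{h(Y)>c\})\,dc$. By (i), the integrand is nonnegative, and it vanishes only if $\mathbb P(h(Y)>c\mid U)$ is constant. If it vanished almost everywhere, $Y$ would be independent of $U$. Statement (10) applies to the identity, to the distribution function $F_Y$, and to the mid-distribution function $H_Y(y)=\mathbb P(Y<y)+\frac12\mathbb P(Y=y)$.

*Seminorm filters.* Let $\Psi\ne\{0\}$ be a nonempty weakly compact set of centered functions in $L^2(\gamma)$. Suppose it is closed under $\psi\mapsto-\psi$, $\psi\mapsto\psi(-\,\cdot)$ and $\psi\mapsto\psi^\uparrow$. Define $N_\Psi(U,h)=\max_{\psi\in\Psi}\operatorname{cov}(\psi(U),h(Y))$. Then

$$
N_\Psi(V,h)\le N_\Psi(U,h),\quad\text{strictly if $m_h$ is nonconstant}. \tag{11}
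$$

To see this, apply (9) to a nonzero maximizer for $V$. One exists, since by symmetry every element of $\Psi$ is a maximizer when the maximum is zero.

The following scores are increasing functions of $N_\Psi$, for a fixed law of $Y$. They are therefore regular by (10) and (11). We take $h=H_Y$ for Spearman and the identity otherwise. Weak compactness in the CART and Kolmogorov–Smirnov cases holds because $t\mapsto e_t$ is continuous and tends weakly to zero as $|t|\to\infty$.

| Filter | $\Psi$ |
|---|---|
| Pearson | $\{\pm x\}$ |
| Spearman | $\{\pm(\Phi-\frac12)\}$ |
| Median stump | $\{\pm e_0\}$ |
| CART stump | $\{0\}\cup\{\pm e_t:t\in\mathbb R\}$ |
| Kolmogorov–Smirnov | $\{0\}\cup\{\pm a(t)e_t:t\in\mathbb R\}$ |
| Nonparametric marginal regression | centered unit ball of $L^2(\gamma)$ |

*Chatterjee's coefficient and distance correlation.* Let $h_y=1\{\cdot\ge y\}$, and consider $\int N_\Psi(U,h_y)^2\,d\nu(y)$, where $\nu$ is $\mathbb P_Y$ or Lebesgue measure. The integral $\int\operatorname{cov}(U,h_y(Y))\,d\nu(y)$ equals $\operatorname{cov}(U,F_Y(Y))$ or $\operatorname{cov}(U,Y)$, respectively, and is positive by (10). So (11) is strict on a set of $y$ of positive $\nu$-measure, and the integrated score is regular whenever it is finite.

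With the centered unit ball and $\nu=\mathbb P_Y$, this score is the numerator of Chatterjee's coefficient. The denominator depends only on the law of $Y$.

The normalization of distance correlation also depends only on the marginals. The squared distance covariance is finite and equals

$$
4\iint\operatorname{cov}(1\{U>t\},h_y(Y))^2\,dt\,dy .
$$

This is the Hilbert space representation of Lyons (2013), applied to $|x-x'|=\int(1\{x>t\}-1\{x'>t\})^2dt$. The inner integral is $N_\Psi(U,h_y)^2$, where $\Psi$ is the set of centered, locally absolutely continuous $\psi$ with $\int\psi'(x)^2dx\le1$. By the Gaussian Poincaré inequality, $\Psi$ is the image of the unit ball of $L^2(dx)$ under a bounded linear map, so it is weakly compact.

It remains to check closure under rearrangement, which is an inequality of Pólya–Szegő type. Rearrangement is continuous in $L^2(\gamma)$, so by density we may assume that $\psi'$ is a compactly supported step function. For all but finitely many $c$ in the range of $\psi$, the equation $\psi=c$ has finitely many solutions $x_i$, each with $\psi'(x_i)\neq0$. Define $t(c)$ by $\Phi(-t(c))=\gamma(\psi>c)$. Differentiation gives

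$$
\phi(t(c))\,t'(c)=\sum_i\frac{\phi(x_i)}{|\psi'(x_i)|}.
$$

The Gaussian isoperimetric inequality gives $\sum_i\phi(x_i)\ge\phi(t(c))$, so $1/t'(c)\le\max_i|\psi'(x_i)|$. The function $\psi^\uparrow$ is continuous and piecewise $C^1$, and

$$
\int\big((\psi^\uparrow)'\big)^2dx=\int\frac{dc}{t'(c)}\le\int\sum_i|\psi'(x_i)|\,dc=\int(\psi')^2dx .
$$

*Kendall's correlation.* We use the classical concordance argument (cf. Tchen, 1980). Let $(U',V',Y')$ be an independent copy of $(U,V,Y)$. The form $K(U,V)=\mathbb E[\operatorname{sign}(U-V')\operatorname{sign}(Y-Y')]$ is symmetric, and $K(U,U)$ is Kendall's correlation of $U$ with $Y$. Condition on the copy and apply (ii) with $h=\operatorname{sign}(\cdot-Y')$. This gives

$$
K(U,U)>K(V,U)=K(U,V)\ge K(V,V).
$$

The first inequality is strict because $\int\operatorname{cov}(U,\operatorname{sign}(Y-y))\,d\mathbb P_Y(y)=2\operatorname{cov}(U,H_Y(Y))>0$. Since also $U\succ-V$, we obtain $K(U,U)>|K(V,V)|$.

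*Mutual information for binary $Y$.* Let $m(U)=\mathbb E[Y\mid U]$ and $\tilde m(V)=\mathbb E[Y\mid V]$. For $c\in(0,1)$, apply (ii) to $B=\{\tilde m>c\}$, with $t=\pm\infty$ in the trivial cases:

$$
\mathbb E(\tilde m(V)-c)_+=\mathbb E[(Y-c)1\{V\in B\}]\le\mathbb E[(Y-c)1\{U>t\}]\le\mathbb E(m(U)-c)_+ .
$$

At $c=\mathbb EY$ the two ends differ. This follows from strictness in (ii) if $\tilde m$ is nonconstant, and otherwise the left side is zero while the right side is positive. By continuity they differ on an interval. Taylor's formula for the binary entropy now gives

$$
I(U;Y)-I(V;Y)=\int_0^1\frac{\mathbb E(m(U)-c)_+-\mathbb E(\tilde m(V)-c)_+}{c(1-c)}\,dc>0 .
$$

*Information gain.* The function $t\mapsto I(1\{V>t\};Y)$ is continuous and vanishes at $\pm\infty$, so it has a maximizer. Let $B$ be the side of this split with $\operatorname{cov}(1\{V\in B\},Y)\ge0$. For a $2\times2$ table with fixed margins, mutual information is a strictly convex function of the covariance, minimized at zero. By (ii), the event $\{U>t\}$ of the same probability has strictly larger covariance with $Y$, and hence strictly larger gain. $\square$

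### A.4 Proof of Theorem 3

*Step 1: consequences of incoherence.* Fix $j\in S$ and $k\in S^c$, and take $U,u,V,v$ as in the proof of Theorem 2. Averaging the two inequalities of Definition 1 gives $R\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}|<1$. Hence $\Sigma_{SS}$ has operator norm at most $2$, and $|(\Sigma\beta)_j|\le2|\beta_j|$ on $\Gamma_{S,\rho,R}$. Combining this with (4), every $\beta=\nabla f(x)$ satisfies

$$
\langle u,\beta\rangle-|\langle v,\beta\rangle|\ge\delta|\beta_j|\ge\delta\rho,\qquad|\langle v,\beta\rangle|\le\theta\langle u,\beta\rangle,\qquad\beta^T\Sigma\beta\le2sR^2\beta_j^2, \tag{12}
$$

where $\theta=1-\delta/2$.

*Step 2: the gap for the median stump.* In case (a), $f$ is Lipschitz and $\mathbb E[f(X)\mid U]-\delta\rho U$ is nondecreasing in $U$. Apply Lemma 1 with $F=f$ and $\eta=\delta\rho$. Then apply (6) with $t=0$ and with $B$ each of the two half-lines at zero. Since $e_0=\operatorname{sign}$ almost everywhere,

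$$
D_j(0)-D_k(0)\ge\delta\rho\,\mathbb E|U|=\sqrt{2/\pi}\,\delta\rho . \tag{13}
$$

*Step 3: the gap for the CART stump.* Comparing the planar Gaussian measures of a square and its inscribed disc gives

$$
4a(x)^2=1-\gamma([-|x|,|x|])^2\le e^{-x^2/2}. \tag{14}
$$

Let $d\Xi_\tau=\Xi_\tau\,d\tau+\sqrt2\,d\mathsf B_\tau$ with $\Xi_0=t$, where $\mathsf B$ is a Brownian motion. The generator $\mathcal L=\partial_x^2+x\partial_x$ annihilates $\Phi$. By the chain rule and (14),

$$
\mathcal La=-\frac{\phi^2}{4a^3}\le-\frac2\pi\,a .
$$

Thus $e^{2\tau/\pi}a(\Xi_\tau)$ is a nonnegative supermartingale. At $\tau=\log(1/\theta)$, the variable $\Xi_\tau$ has the law of $(t-\sqrt{1-\theta^2}\,W)/\theta$. Use (8) and condition on $W$. For every $B$ with $\mathbb P(V\in B)=\Phi(-t)$, we get

$$
\operatorname{cov}(Y,1\{V\in B\})\le\operatorname{cov}(Y,1\{U_\theta>t\})\le D_j^*\,\mathbb E\,a(\Xi_\tau)\le\theta^{2/\pi}D_j^*\,a(t).
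$$

Taking half-lines for $B$ gives $D_k^*\le\theta^{2/\pi}D_j^*$. Since $\theta^{2/\pi}\le1-\delta/\pi$,

$$
D_j^*-D_k^*\ge(\delta/\pi)\,D_j^* . \tag{15}
$$

In case (a), (13) gives $D_j^*\ge\sqrt{2/\pi}\,\delta\rho$.

In case (b), let $F=G_{\rm id}\circ f$, so that $F(X)=\mathbb E[Y\mid X]$, and put $c_0=\delta/(R\sqrt{2s})$. By (12), $F$ is nondecreasing along $u+c_0\Sigma^{1/2}z$ for every unit vector $z$. Every mollification $\tilde F$ of $F$ therefore satisfies $\langle u,\nabla\tilde F\rangle\ge c_0\|\Sigma^{1/2}\nabla\tilde F\|_2$. Gaussian integration by parts gives $\operatorname{cov}(\tilde F(X),U)=\mathbb E\langle u,\nabla\tilde F(X)\rangle$. The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that

$$
\mathbb E|\tilde F(X)-\mathbb E\tilde F(X)|\le\sqrt{\pi/2}\ \mathbb E\|\Sigma^{1/2}\nabla\tilde F(X)\|_2 .
$$

Passing to the limit, we find $\operatorname{cov}(Y,U)\ge\sqrt{2/\pi}\,c_0\kappa$. On the other hand, by (14),

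$$
\operatorname{cov}(Y,U)=\int\operatorname{cov}(Y,1\{U>t\})\,dt\le D_j^*\int a(t)\,dt\le\sqrt\pi\,D_j^* .
$$

Hence $D_j^*\ge\delta\kappa/(\pi R\sqrt s)$.

Up to universal constants, the population gaps are thus at least $\delta\rho$ for the median stump in (a), $\delta^2\rho$ for the CART stump in (a), and $\delta^2\kappa/(R\sqrt s)$ in (b).

*Step 4: estimation error.* Fix a covariate $i$ and let $\lambda=\log(np)$. For $y\in L^2(0,1)$ and $q\in(0,1)$, put

$$
d_q(y)=\frac{\big|\int_0^qy-q\int_0^1y\big|}{\sqrt{q(1-q)}} .
$$

This is the modulus of the inner product of $y$ with a unit vector. From now on let $m(x)=\mathbb E[Y\mid X_i=x]$ and $y=m\circ\Phi^{-1}$, so that $D_i(t)=d_{\Phi(t)}(y)$.

Let $\hat x$ and $\hat y$ be the step functions that equal, on $((l-1)/n,l/n]$, the $l$th smallest observed value of $X_i$ and its response. Then $\widehat D_{i,l}=d_{l/n}(\hat y)$. For any step function on this grid, the supremum of $d_q$ is attained at an interior grid point. This is because the numerator is convex between grid points, the denominator is concave, and both vanish at $0$ and $1$.

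*Case (a).* The function $m$ is $\xi$-Lipschitz, so

$$
|d_q(m\circ\hat x)-d_q(y)|\le\xi\,\|\hat x-\Phi^{-1}\|_{2}\qquad\text{for all }q.
$$

The last norm is the quadratic Wasserstein distance between $\gamma$ and its empirical measure. Its expected square is at most $C(\log\log n)/n$ for $n\ge3$ (Bobkov and Ledoux, 2019). It is also an $n^{-1/2}$-Lipschitz function of the Gaussian sample. By Gaussian concentration, it is at most $C\sqrt{\lambda/n}$ except with probability $(np)^{-4}$.

Given the observed values of $X_i$, the residuals $Y-m(X_i)$ are independent and centered. They are sub-Gaussian with variance proxy $\xi^2+\sigma^2$, by Gaussian concentration and because $\operatorname{cov}(X\mid X_i)\preceq\Sigma$. So, for each $l$,

$$
d_{l/n}(\hat y-m\circ\hat x)\le C\sqrt{(\xi^2+\sigma^2)\lambda/n}
$$

except with probability $(np)^{-4}$. By a union bound, with probability at least $1-1/p$, all median and CART scores are within $C\sqrt{(\xi^2+\sigma^2)\lambda/n}$ of their population values.

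*Case (b).* For $q=l/n$ with $1\le l\le n$, let $N$ count the observations with $\Phi(X_i)\le q$, and let $M$ be the sum of their responses. Then

$$
\mathbb EN=l,\qquad\mathbb EM=n\int_0^qy,\qquad\Big|n\int_0^q\hat y-M\Big|\le|N-l| .
$$

Both $N$ and $M$ are sums of independent $[0,1]$-valued variables with total variance at most $l$. By Bernstein's inequality, $n|\int_0^q(\hat y-y)|\le C(\sqrt{nq\lambda}+\lambda)$, except with probability $(np)^{-4}$ for each $l$. Moving $q$ off the grid adds at most $1$. The left side is also at most $nq$. Therefore

$$
\Big|\int_0^q(\hat y-y)\Big|\le C\sqrt{q\lambda/n}\qquad\text{for all }q\in(0,1].
$$

This gives $d_q(\hat y-y)\le C\sqrt{\lambda/n}$ for $q\le\frac12$, and reversing the order handles $q>\frac12$. By a union bound, with probability at least $1-1/p$, all CART scores are within $C\sqrt{\lambda/n}$ of their population values.

In each case the stated sample size makes the error less than half the population gap. $\square$

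### A.5 Other proofs

**Proof of Lemma 2.** We prove the following statement by induction on $|A|$.

$(P_A)$: If $j\in S\setminus A$, $k\in S^c$, $\beta_{S^c}=0$, $\beta_j=1$ and $\|\beta\|_\infty\le R$, then $r_j^A(\beta)>|r_k^A(\beta)|$.

The lemma follows on dividing $\beta$ by $\beta_j$. The case $A=\emptyset$ is the computation in (4).

Assume $(P_A)$. Take distinct $j,l\in S\setminus A$, and take $k,\beta$ as above. For $i\in\{j,k\}$, let $\alpha_i\in(-1,1)$ be the correlation of $X_i$ and $X_l$ given $X_A$. Then

$$
r_i^{A\cup\{l\}}=\frac{b_i}{\sqrt{1-\alpha_i^2}},\qquad b_i=r_i^A-\alpha_ir_l^A,
$$

and $b_i$ does not depend on $\beta_l$. Statement $(P_A)$ is invariant under sign changes of coordinates. By changing the sign of $X_k$ we may assume $b_k\ge0$. By changing the signs of $X_l$ and $\beta_l$ we may also assume $\alpha_k\ge\alpha_j$.

Now reset $\beta_l=1$, which leaves $b_j$ and $b_k$ unchanged, and put $t=r_l^A(\beta)$. Statement $(P_A)$ applies to both $l$ and $j$, and gives

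$$
t>b_k+\alpha_kt,\qquad b_j+\alpha_jt>b_k+\alpha_kt .
$$

The first inequality says $t>b_k/(1-\alpha_k)$. Substituting in the second gives $b_j>b_k(1-\alpha_j)/(1-\alpha_k)$. Therefore

$$
\frac{b_j}{\sqrt{1-\alpha_j^2}}>\frac{b_k}{\sqrt{1-\alpha_k^2}}\sqrt{\frac{(1-\alpha_j)(1+\alpha_k)}{(1+\alpha_j)(1-\alpha_k)}}\ge\frac{b_k}{\sqrt{1-\alpha_k^2}},
$$

which is $(P_{A\cup\{l\}})$. $\square$

**Proof of Theorem 4.** Condition on $X_A=x_A$ and standardize the remaining coordinates. This gives a model of the form (1) with the same link, in which $(\Sigma\nabla f)_i$ is replaced by $r_i^A(\nabla f)$. Lemma 2 and compactness verify the hypotheses of Theorem 2. So, for every $x_A$, the standardized $X_j$ dominates the standardized $X_k$.

For the first and third criteria, the increment $Q(A\cup\{i\})-Q(A)$ is the average over $x_A$ of a regular filter applied in the conditional model. This follows from the law of total variance and the chain rule for information, respectively. The strict inequality follows.

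For the second criterion, apply (11) conditionally, with the centered unit ball and $h=h_y$. By (7), it is strict for every $x_A$ whenever $G_{h_y}$ is nonconstant. The set of such $y$ has positive $\mathbb P_Y$-measure, by (7) and (10) in the unconditional model with $h=F_Y$. Integrating over $x_A$ and $y$ completes the proof. $\square$

**Proof of Proposition 2.** Put $\eta=1-1/R\in(0,1)$. The on-support partial derivatives of $f$ are $1$ and $1+\eta\cos L\in[1/R,R]$, so $f\in\mathcal F(\Gamma_{S,1/R,R})$.

For $2\le j\le s$, the sequence $X_j\to L\to Y$ is a Markov chain, and $(X_j,L)$ is Gaussian with correlation $(s-1)^{-1/2}$. By data processing, the maximal correlation of $X_j$ and $Y$ is at most $(s-1)^{-1/2}$, and

$$
I(X_j;Y)\le\frac12\log\frac{s-1}{s-2}\le\frac1{2(s-2)} .
$$

The Fourier coefficients of $e^{\mathrm i\eta\sin x}$ are the Bessel values $J_m(\eta)$. Hence, as $s\to\infty$,

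$$
c_s:=\mathbb E\,e^{\mathrm i(L+\eta\sin L)}=\sum_{m\in\mathbb Z}J_m(\eta)\,e^{-(m+1)^2(s-1)/2}\ \longrightarrow\ -J_1(\eta)\ne0 .
$$

Since $L$, $\varepsilon$ and $(X_1,X_p)$ are independent,

$$
\mathbb E\,e^{\mathrm i(Y-X_p)}-\mathbb E\,e^{\mathrm iY}\,\mathbb E\,e^{-\mathrm iX_p}=c_s\,e^{-1-\sigma^2/2}\,(e^r-1).
$$

For $s\ge C(R)$, the modulus is at least $c'r$, where $c'>0$ depends only on $R$ and $\sigma$. The modulus is at most the maximal correlation of $X_p$ and $Y$. By Pinsker's inequality, it is also at most $\sqrt{2I(X_p;Y)}$. Both claims follow once $(c'r)^2>1/(s-2)$. $\square$

**Proof of Proposition 3.** We use a reflection argument of the kind familiar from two-point symmetrization. Let $U(x)=\pm x_j$ and $V(x)=\pm x_k$, and let $u,v$ be the correspondingly signed columns of $\Sigma$. Put $\omega=U(v)=V(u)\in(-1,1)$. The map

$$
\Theta x=x-\frac{U(x)-V(x)}{1-\omega}\,(u-v)
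$$

is a reflection for the inner product defined by $\Sigma^{-1}$. It preserves the law of $X$ and exchanges $U$ and $V$. With $G(t)=\mathbb E\,g(t,\varepsilon)$ and $F=G\circ f$, it follows that

$$
\mathbb E\big[Y(1\{U>t\}-1\{V>t\})\big]=\mathbb E\big[(F(X)-F(\Theta X))\,1\{V\le t<U\}\big]. \tag{16}
$$

On the event on the right, $X-\Theta X$ is a positive multiple of $u-v$. So (16) is nonnegative whenever $\langle u-v,\nabla f\rangle\ge0$ everywhere.

Assume (2), and orient $U$ so that $\langle u,\nabla f\rangle>0$. By (3), $\langle u-v,\nabla f\rangle\ge(1-\theta)c$ for both signs of $V$. Choose $x$ with $U(x)=V(x)=t$, and let $x_z=x+z(u-v)$, so that $\Theta x_z=x_{-z}$. Then $f(x_{\pm z})\to\pm\infty$ as $z\to\infty$. The function $G$ is nondecreasing, and it is nonconstant by the assumption on the link. So for large $z$, the integrand in (16) is positive on a neighborhood of $x_z$. As the density is positive, (16) is positive.

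All covariates have the same symmetric marginal law. We have therefore shown that every split on $X_k$ is strictly worse than a split on $X_j$ with the same proportions. The best split on $X_k$ is attained, because the variance reduction is continuous in the threshold and tends to zero in the tails when $\mathbb EY^2<\infty$. This proves (c) for both stumps, and hence (d).

If (2) fails at some $\beta$, $j$ and $k$, take $f(x)=\beta^Tx$ and use the nonnegativity of (16) with the roles of $j$ and $k$ exchanged. Then $X_k$ scores at least as high as $X_j$, so (d) fails. The relation between (2) and MR incoherence does not involve the law of $X$. $\square$
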